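# Robust Learning of Exponential Sums without Frequency Separation via a New Edge Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how to learn a sum of $k$ exponentials, that is, the output of a linear dynamical system of order $k$, from random entries of which a constant fraction are arbitrarily corrupted. Existing efficient guarantees need frequencies that are separated, lie on a grid, or occupy a known narrow band. We remove these assumptions. We first define the edge coefficient of a signal of length $n$, and prove that it is $O(k\log^{5/2}n)$ for any $k$ undamped frequencies. Using this bound, we show that a weighted Hankel nuclear norm program recovers every such signal exactly from $O(k^2\log^7n/(1-2\rho)^2)$ uniformly random entries, at any outlier rate $\rho<1/2$. The recovery is stable under additional noise. The threshold $1/2$ is optimal, and so is the exponent of $k$ for stable recovery. Statistical query algorithms need this exponent even when the frequencies are well separated.

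## 1 Introduction

Fitting a sum of exponentials is a basic task in time series analysis, system identification and spectral estimation. On clean data, Prony's method determines $k$ exponentials from $2k$ consecutive values. A single gross error can ruin its answer, however, and real records contain both missing and corrupted entries.

Robust-EMaC [1] adapts Robust PCA [2] to this setting. The Hankel matrix $H(x)$ of a sum $x\in\mathbb C^n$ of $k$ exponentials has rank at most $k$. Given observations $y_t$ on a random set $\Omega$, the method solves
$$\min_{f,g}\ \|H(f)\|_*+\lambda\|H(g)\|_1,\quad\text{s.t. } f_t+g_t=y_t,\ t\in\Omega. \tag{1}$$
It is exact with $O(\mu^2k^2\log^3n)$ samples when a small constant fraction of them are corrupted. Here $1/\mu$ is the least eigenvalue of the normalized Gram matrix of the exponentials.

The weakness of this guarantee is that $\mu$ grows without bound as two frequencies approach each other. Separation is needed to estimate the frequencies under noise, but there is no evident reason why it should be needed to learn the signal.

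Other approaches have related restrictions.

- Atomic norm demixing [3] handles $k$ up to order $n/\log^2 n$ from a full record. It assumes separation, random phases and an outlier rate $O(1/\log^2n)$.
- Fast nonconvex methods [4, 5] assume incoherence, and the outlier rate they tolerate decays with $k$. Algebraic decoding [6] needs no separation but tolerates a rate $O(1/k)$.
- Robust curve fitting [7, 8, 9] reaches rate $1/2$ within a known linear space, such as the polynomials of a given degree. Chen and De [10] reach rate $1/2$ for sparse spectra, with integer frequencies and chosen queries.
- Fourier interpolation [11, 12, 13] allows arbitrary frequencies. Its error scales with the $L^2$ norm of all the noise, so it does not correct outliers.

This leaves the following question. Can an arbitrary sum of $k$ sinusoids be learned in polynomial time from $\mathrm{poly}(k,\log n)$ random entries when a constant fraction of them are outliers? We show that it can, by solving
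$$\min_{f\in\mathbb C^n}\ \frac1m\sum_{t\in\Omega\cap I}\omega_t|f_t-y_t|+\frac\lambda n\|H(f)\|_*,\qquad \lambda=\frac{C_0\log n}{\sqrt m}. \tag{2}$$
Here $m$ is the expected sample size and $C_0$ is an absolute constant. The weight $\omega_t$ is proportional to the square root of the distance from $t$ to the nearer end of the record. The set $I$ omits a short segment at each end. The program does not depend on $k$ or on the outlier rate.

We make three contributions.

1. We introduce the edge coefficient, which replaces incoherence. We prove that it is nearly linear in $k$ for every configuration of frequencies.
2. We prove that (2) is exact and stable at every outlier rate below $1/2$, simultaneously for all signals and all outlier values. A variant with repeated measurements covers every linear system of order $k$.
3. We prove two nearly quadratic lower bounds for stable recovery. One holds for all estimators. The other holds for statistical query algorithms, even with separated frequencies.

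Section 2 sets up the model, and Section 3 develops the edge coefficient. Section 4 states the recovery guarantees, Section 5 gives the lower bounds, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Notations and Preliminaries

### 2.1 Notations

We take $n=2N-1\ge5$, index signals by $t=0,\dots,n-1$, and write $L=\log n$. The spectral, Frobenius and nuclear norms of a matrix are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letter $C$ denotes an absolute constant that may change between occurrences.

### 2.2 Hankel Matrices and Exponential Sums

Let $A_t$ be the $N\times N$ matrix with ones on the antidiagonal $i+j=t$ and zeros elsewhere. It has $d_t=\min(t+1,n-t)$ ones. It is symmetric with norm one, and $A_t^2$ projects onto the first or the last $d_t$ coordinates.

The Hankel matrix of $x$ is $H(x)=\sum_tx_tA_t$. Since $\operatorname{tr}(A_tH(e))=d_te_t$, we have
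$$d_t|e_t|\le\|H(e)\|_*,\qquad \sum_td_t|e_t|^2=\|H(e)\|_F^2. \tag{3}$$
We set
$$\omega_t=\sqrt{d_t/N},\qquad \|e\|_\omega=\frac1n\sum_t\omega_t|e_t|.$$
Away from the ends, this norm is the mean absolute error up to a constant factor.

**Definition 2.1 (Order and damping).** A signal has order $k$ and damping $\beta$ if $x_t=\sum_jp_j(t)z_j^t$, where the $p_j$ are polynomials with $\sum_j(1+\deg p_j)\le k$, and the poles satisfy $\big|\log|z_j|\big|\le\beta/n$. It is *undamped* if $\beta=0$.

Undamped signals include all sums of $k$ complex sinusoids and all polynomials of degree below $k$.

### 2.3 Observation Model

Let $1\le m\le n$, $p=m/n$, $0\le\rho<1/2$ and $\gamma=1-2\rho$. Each index independently receives a state $s_t$:

- $s_t=0$ (unobserved) with probability $1-p$;
- $s_t=1$ (clean) with probability $p(1-\rho)$;
- $s_t=-1$ (outlier) with probability $p\rho$.

The learner sees $y_t$ on $\Omega=\{t:s_t\ne0\}$. At a clean index, $y_t=x_t+\eta_t$. At an outlier, $y_t$ is arbitrary. An adversary may choose $x$, the noise $\eta$ and the outlier values after seeing all the states.

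The noise level is
$$\nu=\frac1m\sum_{t:\,s_t=1}\omega_t|\eta_t|.$$
In (2) we take $I=\{t:d_t\ge1/p\}$.

## 3 The Edge Coefficient

Incoherence bounds each row of the singular vectors separately. A corruption of a Hankel matrix always fills a whole antidiagonal, so it is enough to control the singular vectors on initial and final segments.

**Definition 3.1 (Edge coefficient).** Let $P$ be the orthogonal projector onto the column space of $H(x)$. The edge coefficient of $x$ is
$$K(x)=\max_t\ \|PA_t\|_*/\omega_t .$$

Note that $\|PA_t\|_*=\|PA_t^2\|_*$. The next lemma shows how $K(x)$ is used.

**Lemma 3.2.** For all $x,e\in\mathbb C^n$,
$$\|H(x+e)\|_*-\|H(x)\|_*\ \ge\ \|H(e)\|_*-3\sum_t|e_t|\,\|PA_t\|_*\ \ge\ \|H(e)\|_*-3nK(x)\|e\|_\omega .$$

*Proof.* We use the standard decomposition of the nuclear norm [14]. Put $X=H(x)$, $E=H(e)$ and $Q=P^\top$. Both $X$ and $E$ are symmetric, so $X=PXQ$ and $\|EQ\|_*=\|PE\|_*$. Deleting off-diagonal blocks does not increase the nuclear norm. Hence
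$$\|X+E\|_*\ge\|X+PEQ\|_*+\|P^\perp EQ^\perp\|_*\ge\|X\|_*+\|E\|_*-3\|PE\|_*,$$
where we used $E=P^\perp EQ^\perp+PE+P^\perp EQ$. Now expand $PE=\sum_te_tPA_t$. ∎

Suppose that $H(x)$ has rank at most $k$ and satisfies the incoherence condition $\max_iP_{ii}\le\mu k/N$. Then $\|PA_t\|_*\le\sqrt k\,\|PA_t\|_F$ gives
$$K(x)\le k\sqrt\mu. \tag{4}$$
Without separation, $\mu$ can be of order $k$, as it is for polynomials. Pointwise leverage bounds for exponential sums (see [15]) can therefore give only $K(x)\lesssim k^{3/2}$ through (4). Our main technical result is that clustering costs only logarithmic factors.

**Theorem 3.3 (Edge inequality).** Every signal of order $k$ and damping $\beta$ satisfies
$$K(x)\le Ck L\sqrt{\beta+L^3}.$$

The linear dependence on $k$ is optimal, because the middle antidiagonal gives $K(x)\ge\operatorname{rank}H(x)$.

The proof, in Appendix B, annihilates the signal with a product of notch filters, one for each pole. Such products are a known tool for exponential sums [16, 17]. The new steps are to adapt the width of each notch to the local density of the poles, and to bound a nuclear norm by the modulus of the product inside the unit disc.

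## 4 Exact Recovery Guarantee

### 4.1 Main Results

**Theorem 4.1.** With probability at least $1-n^{-10}$ over the states, the following holds for all signals, noises and outlier values. If
$$m\ge C\,K(x)^2L^2/\gamma^2,$$
then every $\hat x$ whose objective value in (2) is within $\delta$ of the minimum satisfies
$$\|\hat x-x\|_\omega\le(4\nu+2\delta)/\gamma .$$
In particular, if the clean entries are noiseless, then $x$ is the unique minimizer.

Combining this with Theorem 3.3 answers the question of Section 1.

**Corollary 4.2.** The conclusion of Theorem 4.1 holds simultaneously for all signals of order $k$ and damping $\beta$ if
$$m\ge C\,k^2(\beta+\log^3n)\log^4n\,/\,(1-2\rho)^2 .$$
For undamped signals, $m\ge Ck^2\log^7n/(1-2\rho)^2$ suffices.

The corollary places no condition on the frequencies, amplitudes or phases. The range of $\rho$ cannot be enlarged. At $\rho=1/2$, the adversary can write a second signal on the outliers, and the two signals become interchangeable.

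Theorem 4.1 also improves the guarantee for (1) under its own assumptions. By (4), it needs $O(\mu k^2\log^2n/\gamma^2)$ samples, compared with $O(\mu^2k^2\log^3n)$, and it raises the outlier rate from a small constant to any $\rho<1/2$.

The proof constructs no dual certificate. It combines Lemma 3.2 with one uniform deviation bound, obtained by symmetrization and contraction as in other analyses of the absolute loss [18].

### 4.2 Arbitrary Poles

A strongly damped system may put almost all of its output in the first few entries. Stable recovery then requires measuring those entries more than once. If that is allowed, no condition on the poles is needed.

Let $S=\sum_t1/d_t\le CL$. Draw $t_1,\dots,t_m$ independently with $\Pr(t_i=t)=1/(Sd_t)$. Each measurement $y_i$ is independently an outlier with probability $\rho$, and otherwise equals $x_{t_i}+\eta_i$. For a suitable absolute constant $C_0'$, consider
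$$\min_f\ \frac Sm\sum_{i=1}^md_{t_i}|f_{t_i}-y_i|+\frac{C_0'L^{3/2}}{\sqrt m}\|H(f)\|_*. \tag{5}$$

**Theorem 4.3.** Let $m\ge Ck^2L^3/\gamma^2$. With probability at least $1-n^{-10}$, for every $x$ with $\operatorname{rank}H(x)\le k$, and all noises and outlier values, every minimizer of (5) satisfies
$$\|\hat x-x\|_1\le\frac4\gamma\cdot\frac Sm\sum_{i\text{ clean}}d_{t_i}|\eta_i| .$$

### 4.3 Computation

Programs (2) and (5) are semidefinite programs of polynomial size. They can be solved to accuracy $\delta$ in time polynomial in $n$, $m$, $\log(1/\delta)$ and the bit length of the data. The magnitudes of the outliers enter only through that bit length.

## 5 Lower Bounds

### 5.1 Arbitrary Estimators

The exponent of $k$ in Corollary 4.2 is optimal for stable recovery. The argument is the classical one for uniformly sampled polynomials (compare [9]).

**Theorem 5.1.** Let $\rho>0$, $A\ge0$ and $2\le m\le\min\{n,(k-1)^2/((A+3)L)^2\}$. With probability at least $\rho^2$ over the states, every estimator has $\|\hat x-x\|_\omega>n^A\nu$ for some undamped $x$ of order $k$ and some choice of noise and outliers.

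*Proof.* Let $\ell=\lceil1/p\rceil$. None of the first $\ell$ indices is clean with probability $(1-p+p\rho)^\ell\ge\rho^{p\ell}\ge\rho^2$. Assume this event.

Let $q$ be the Chebyshev polynomial of degree $k-1$ for the interval $[\ell,n-1]$. Then $|q|\le1$ on that interval, while
$$|q(0)|\ge\tfrac12(1+2/\sqrt m)^{k-1}\ge\tfrac12e^{(k-1)/\sqrt m}\ge\tfrac12n^{A+3}.$$
The data $y=0$ are consistent with both $x=q$ and $x=-q$, with $\nu\le n$. For one of them the error is at least $\|q\|_\omega\ge|q(0)|/n^{3/2}>n^{A+1}$. ∎

### 5.2 Statistical Query Algorithms

Theorem 5.1 uses clustered frequencies. For separated frequencies, outliers create a computational obstacle of the same size. This parallels the planted clique obstacle for matrix Robust PCA [19].

A statistical query algorithm accesses the law of one sample $(t,y)$, with $t$ uniform, through the oracle $\mathrm{VSTAT}(M)$ [20]. Given a $[0,1]$-valued query with mean $u$, the oracle may return any number within $\max\{1/M,\sqrt{u(1-u)/M}\}$ of $u$. Thus $M$ plays the role of the sample size. In this model the noise level is $\nu=\mathbb E[\omega_t|\eta|\,1_{\rm clean}]$.

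**Theorem 5.2.** Fix $\varepsilon\in(0,1)$, $\rho\in(0,1/2)$ and $A\ge1$. There are $c>0$ and infinitely many $k$ such that the following holds for every prime $n\ge k^6$.

Suppose that an algorithm achieves $\|\hat x-x\|_\omega\le A\nu$ with probability at least $2/3$ whenever the outlier rate is at most $\rho$ and $x$ is a sum of at most $k$ sinusoids whose frequencies are $k^{-3}$-separated in $\mathbb R/\mathbb Z$. Then it needs at least $n^{c\log k/\log\log k}$ queries to $\mathrm{VSTAT}(k^{2-\varepsilon})$.

The separation here is far larger than the resolution limit $1/n$.

## 6 Conclusions and Future Work

We showed that frequency separation is not needed for learning exponential sums in the presence of outliers. One convex program corrects any outlier rate below $1/2$, and for stable recovery of undamped signals its sample size is optimal in $k$ up to logarithmic factors. The key is an edge inequality that holds for all frequency configurations.

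Several questions remain. Both lower bounds use noise, so they do not rule out exact noiseless recovery from fewer samples. We have not optimized the logarithms. Finally, Corollary 4.2 weakens as the damping grows, and Theorem 4.3 uses repeated measurements. Exact recovery of a strongly damped system from a single corrupted record is not settled here.

# Appendix

Appendix A collects standard tools. Appendix B proves the edge inequality, Appendix C the recovery guarantees, and Appendix D the statistical query bound. Auxiliary symbols are local to each appendix.

## A Preliminaries

**Rademacher averages.** Let $\epsilon_i,\epsilon_i'$ be independent uniform signs. For a bounded set $T$ of complex vectors, vector contraction [21] gives
$$\mathbb E\sup_{v\in T}\sum_i\epsilon_i|v_i|\le\sqrt2\,\mathbb E\sup_{v\in T}\sum_i(\epsilon_i\operatorname{Re}v_i+\epsilon_i'\operatorname{Im}v_i).$$
For real symmetric $N\times N$ matrices, $\mathbb E\|\sum_i\epsilon_iB_i\|\le(2\|\sum_iB_i^2\|\log2N)^{1/2}$ [22]. Using $d_te_t=\operatorname{tr}(A_tH(e))$, we obtain for all indices $t_i$ and reals $c_i$
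$$\mathbb E\sup_{\|H(e)\|_*\le1}\sum_i\epsilon_ic_id_{t_i}|e_{t_i}|\le2\sqrt2\,\mathbb E\Big\|\sum_i\epsilon_ic_iA_{t_i}\Big\|\le C\Big(L\sum_ic_i^2\Big)^{1/2}. \tag{6}$$

**Talagrand's inequality [23].** Let $Z\ge0$ be the supremum, over a separable class, of sums of independent centered terms. Suppose each term is bounded by $a$ in absolute value and each sum has variance at most $v^2$. Then $Z\le C(\mathbb EZ+v\sqrt u+au)$ with probability at least $1-e^{-u}$.

**The Hardy space.** We identify $g\in\ell^2(\mathbb Z_{\ge0})$ with $g(z)=\sum_tg_tz^t$, and $\mathbb C^N$ with the polynomials of degree below $N$. For $|\zeta|<1$, the vector $\psi_\zeta=(\bar\zeta^{\,t})_{t\ge0}$ satisfies $\langle g,\psi_\zeta\rangle=g(\zeta)$ and $\|\psi_\zeta\|^2=1/(1-|\zeta|^2)$. Integrals over circles use normalized arc length.

We use two classical facts.

- By the Fejér–Riesz theorem, a nonzero Laurent polynomial of degree at most $J$ that is nonnegative on the unit circle equals $h(z)\overline{h(1/\bar z)}$. Here $h$ is a polynomial of degree at most $J$ with no zeros in the open disc.
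- If a rational function has no poles in the closed disc and no zeros in the open disc, then its log-modulus is the Poisson integral of its boundary values.

## B Proof of Theorem 3.3

### B.1 Two Lemmas

The first lemma builds a notch of width $\sigma$.

**Lemma B.1.** Let $0<\sigma\le1/2$, $r=1-\sigma$, and let $J\ge1$ be an integer. Let $\xi=\varrho e^{i\theta}$ with $|\log\varrho|\le\sigma$. There is a polynomial $h$ of degree at most $J$ with $h(\xi)=0$ such that $b(z)=h(z)/(1-re^{-i\theta}z)^J$ has $|b|\le1$ on the closed disc, and
$$1-|b(\zeta)|^2\le\frac{16\sigma(1-|\zeta|^2)}{|\zeta-e^{i\theta}|^2}+2\cdot3^{-J}\qquad\text{if }|\zeta|<1,\ |\zeta-e^{i\theta}|\ge4\sigma .$$

*Proof.* Rotate so that $\theta=0$. Put $a=(1-r\varrho)(1-r/\varrho)$. Since $r<e^{-\sigma}$ and $\varrho+1/\varrho\ge2$, we have $0<a\le\sigma^2$. On the unit circle, $|1-rz|^2=\sigma^2+r|1-z|^2$. Thus
$$\big((1-rz)(1-r/z)\big)^J-a^J$$
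is nonnegative there. It vanishes at $\varrho$, so its Fejér–Riesz factor $h_0$ vanishes at $\max(\varrho,1/\varrho)$.

Let $b_0=h_0/(1-rz)^J$ and $u(z)=\sigma^2/|1-rz|^2$. On the circle, $1-u^J\le|b_0|^2\le1$. Hence
$$1-|b_0(\zeta)|^2\le-\log|b_0(\zeta)|^2\le\int\frac{1-|\zeta|^2}{|z-\zeta|^2}\log\frac1{1-u(z)^J}.$$
Where $|z-1|>2\sigma$, we have $u\le1/3$, so this part contributes at most $2\cdot3^{-J}$. Where $|z-1|\le2\sigma$, the Poisson kernel is at most $4(1-|\zeta|^2)/|\zeta-1|^2$. Moreover,
$$\int\log\frac1{1-u^J}\le\int\log\frac1{1-u}=\int\log\frac{|1-rz|^2}{r|1-z|^2}=\log\frac1r\le2\sigma .$$
So $b_0$ satisfies the claimed bound with $8$ in place of $16$.

If $\varrho\ge1$, take $b=b_0$. Otherwise take $b=b_0\cdot(z-\varrho)/(1-\varrho z)$. The new denominator cancels because $h_0(1/\varrho)=0$. Since $1-\varrho\le\sigma$, the extra factor increases $1-|b(\zeta)|^2$ by at most
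$$\frac{(1-\varrho^2)(1-|\zeta|^2)}{|1-\varrho\zeta|^2}\le\frac{8\sigma(1-|\zeta|^2)}{|1-\zeta|^2}.\qquad∎$$

The second lemma says that the transients of a filter decay on the time scale of its group delay. It is a form of the Bernstein inequality for model spaces (see [24]), and we include a proof.

**Lemma B.2.** Let $Q(z)=\prod_{l=1}^M(1-\bar a_lz)$ with $M\ge1$ and $|a_l|<1$. Put
$$\mathcal K=\{q/Q:\deg q<M\},\qquad\tau=\max_{|z|=1}\sum_l\frac{1-|a_l|^2}{|z-a_l|^2}.$$
For $g\in\mathcal K$ and every integer $i\ge0$, we have $\sum_{t\ge i\lceil4\tau\rceil}|g_t|^2\le4^{-i}\|g\|^2$.

*Proof.* Write $g=q/Q$. Let $\tilde g=z^{M-1}\overline{q(1/\bar z)}/Q$ and $B=\prod_l(z-a_l)/(1-\bar a_lz)$. On the circle, $g=\bar zB\,\overline{\tilde g}$, and the derivative of the phase of $B$ is the sum that defines $\tau$. Differentiating along the circle and integrating against $\bar g$ gives
$$\sum_tt|g_t|^2=\int\Big(\sum_l\frac{1-|a_l|^2}{|z-a_l|^2}-1\Big)|g|^2-\sum_tt|\tilde g_t|^2\le\tau\|g\|^2 .$$
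Markov's inequality proves the case $i=1$. The space $\mathcal K$ is invariant under the backward shift $g\mapsto(g-g(0))/z$, so the bound can be iterated. ∎

### B.2 Proof of the Edge Inequality

List the poles as $z_1,\dots,z_k$ with multiplicity, adding poles at $1$ if necessary. Let $V\subset\mathbb C^N$ be spanned by the sequences $t^iz^t$, where $z$ is a pole and $i$ is less than its multiplicity. Let $\Pi$ be the orthogonal projector onto $V$, and let $R_d$ project onto the first $d$ coordinates.

The columns of $H(x)$ lie in $V$, so $\|PA_t\|_*\le\|\Pi A_t^2\|_*$. Reversing time replaces each pole by its reciprocal and preserves the damping. It is therefore enough to treat initial segments.

Let $C_1$ be a large absolute constant. Let $\sigma_0$ be the integer power of two in $[C_1(\beta+L^3)/N,\ 2C_1(\beta+L^3)/N)$. We prove
$$\|\Pi R_d\|_*\le CkL\sqrt{d\sigma_0},\qquad1\le d\le N, \tag{7}$$
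which implies the theorem. The left side is at most $\min(k,d)\le\sqrt{kd}$. Thus (7) is immediate if $d\sigma_0\ge1$ or $k\sigma_0>1/4$. Assume from now on that $d\sigma_0<1$ and $k\sigma_0\le1/4$. In particular, $k\le N$.

**Step 1: Choosing the widths.** Put $\xi_j=\bar z_j$ and $\theta_j=\arg\xi_j$. For $s=0,1,\dots$, partition the circle into nested dyadic arcs of length $2\pi2^s\sigma_0$.

Process the levels in increasing order. In each arc of level $s$, select $2^s$ of the unassigned indices $j$ with $e^{i\theta_j}$ in that arc, or all of them if there are fewer. Assign them the width $\sigma_j=2^s\sigma_0$. The process ends once $2^s\ge k$. It therefore uses at most $CL$ levels, and all widths are at most $1/2$.

Call a nonempty selection a *group*. A group $G$ of level $s$ has capacity $\kappa_G=2^s$ and width $\sigma_G=\kappa_G\sigma_0$. There are at most $k$ groups of level zero. If $G$ has level $s\ge1$, then one of the two halves of its arc holds a group of exactly $2^{s-1}$ indices. Different groups $G$ give different such groups. Therefore
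$$\sum_G\kappa_G\le3k. \tag{8}$$

**Step 2: The filter and its transients.** Let $J=\lceil10L\rceil$ and $r_j=1-\sigma_j$. Let $b_j$ be the notch of Lemma B.1 for $(\xi_j,\sigma_j)$, and set $b=\prod_jb_j$. Then $|b|\le1$ on the disc, and $b=h/Q$ with
$$Q=\prod_j(1-r_je^{-i\theta_j}z)^J,\qquad\deg h\le kJ,\qquad\prod_j(1-z/\xi_j)\ \text{ divides }h .$$

We apply Lemma B.2 to $Q$. On the unit circle,
$$\frac{1-r_j^2}{|z-r_je^{i\theta_j}|^2}\le\frac{2\sigma_j}{\sigma_j^2+|z-e^{i\theta_j}|^2/2}.$$
An arc of level $s$ that lies $i$ arcs away from $z$ holds at most $2^s$ indices of that level. Together they contribute at most $C/(\sigma_0(1+i^2))$. Summing over arcs and levels, and counting the multiplicity $J$, gives
$$1\le\tau\le CL^2/\sigma_0\le CN/(C_1L).$$
Here $C$ does not depend on $C_1$, and $\tau\ge1$ because each Poisson kernel has mean one. For $C_1$ large enough, Lemma B.2 gives
$$\Big(\sum_{t\ge\lfloor N/2\rfloor}|g_t|^2\Big)^{1/2}\le n^{-10}\|g\|\qquad\text{for all }g\in\mathcal K. \tag{9}$$

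**Step 3: Approximate annihilation.** Let $v\in V$ be a unit vector. Apply the adjoint of multiplication by $b$, obtaining $u_t=\sum_{s\ge0}\overline{b_{[s]}}\,v_{t+s}$, where $b_{[s]}$ are the Taylor coefficients of $b$. Then $u$ is supported on $[0,N)$ and $\|u\|\le1$.

Write $v^\sharp_t=\overline{v_{N-1-t}}$, and define $u^\sharp$ in the same way. Then $u^\sharp\equiv b\,v^\sharp\pmod{z^N}$. The sequence $v^\sharp$ has poles $1/\xi_j$, so
$$v^\sharp\equiv\frac{q}{\prod_j(1-z/\xi_j)}\pmod{z^N}\qquad\text{for some polynomial $q$ with }\deg q<k .$$
By the divisibility in Step 2, $g=bq/\prod_j(1-z/\xi_j)$ belongs to $\mathcal K$. Its first $N$ coefficients form $u^\sharp$. By (9), $\|g\|\le1+n^{-10}\|g\|$, so $\|g\|\le2$. Applying (9) again, the part of $u$ on $t<N/2$ has norm at most $2n^{-10}$.

Now let $|\zeta|^2=e^{-1/d}$. Since $d\sigma_0<1$, we have $|\zeta|^{N/2}\le e^{-N\sigma_0/4}\le n^{-10}$. Splitting the inner product at $N/2$ gives
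$$|\langle v,b\psi_\zeta\rangle|=|\langle u,\psi_\zeta\rangle|\le3n^{-10}\|\psi_\zeta\|.$$
Also, $\langle b\psi_\zeta,\psi_\zeta\rangle=b(\zeta)\|\psi_\zeta\|^2$ and $\|b\psi_\zeta\|\le\|\psi_\zeta\|$. These imply
$$\|\psi_\zeta-\overline{b(\zeta)}\,b\psi_\zeta\|^2\le(1-|b(\zeta)|^2)\|\psi_\zeta\|^2 .$$
Since $v$ was an arbitrary unit vector of $V$,
$$\|\Pi\psi_\zeta\|\le\Big(\sqrt{1-|b(\zeta)|^2}+3n^{-10}\Big)\|\psi_\zeta\|. \tag{10}$$

**Step 4: Integration.** The average of $\psi_\zeta\psi_\zeta^*$ over the circle $|\zeta|^2=e^{-1/d}$ is $\Lambda=\operatorname{diag}(e^{-t/d})$. The projector $R_d$ equals $\Lambda$ times an operator of norm at most $e$, and $\|\psi_\zeta\|^2\le2d$. By (10),
$$\|\Pi R_d\|_*\le e\int\|\Pi\psi_\zeta\|\,\|\psi_\zeta\|\le Cd\Big(\int\sqrt{1-|b(\zeta)|^2}+n^{-10}\Big). \tag{11}$$

Let $c_G$ be the midpoint of the arc of $G$. If $|\zeta-c_G|\ge8\sigma_G$, then $|\zeta-e^{i\theta_j}|\ge|\zeta-c_G|/2\ge4\sigma_G$ for all $j\in G$. We use $1-|b|^2\le\sum_j(1-|b_j|^2)$, Lemma B.1 and $1-|\zeta|^2\le1/d$. Taking square roots group by group gives
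$$\sqrt{1-|b(\zeta)|^2}\le\sum_G\Big(1\{|\zeta-c_G|<8\sigma_G\}+\frac{8\kappa_G\sqrt{\sigma_0/d}}{|\zeta-c_G|}\Big)+\sqrt{2k3^{-J}} .$$
Each indicator has integral at most $C\kappa_G\sigma_0$. Also $\int|\zeta-c_G|^{-1}\le C\log(2d)\le CL$, and the last term is at most $n^{-4}$. By (8) and (11),
$$\|\Pi R_d\|_*\le C\big(kd\sigma_0+kL\sqrt{d\sigma_0}+dn^{-4}\big).$$
Since $1/N\le d\sigma_0<1$, this proves (7). ∎

## C Proofs of Theorem 4.1 and Theorem 4.3

### C.1 A Uniform Deviation Bound

**Lemma C.1.** If $C_0$ is large enough, then with probability at least $1-n^{-10}$, every $e\in\mathbb C^n$ satisfies
$$\frac1m\sum_{t\in I}s_t\omega_t|e_t|\ge\gamma\|e\|_\omega-\frac\lambda n\|H(e)\|_* .$$

*Proof.* By homogeneity, assume $\|H(e)\|_*=1$. Put $a=(pN)^{-1/2}\le\sqrt{2/m}$. By (3), the omitted indices contribute
$$\sum_{t\notin I}\omega_t|e_t|\le2\sum_{1\le d<1/p}(Nd)^{-1/2}\le4a .$$
Define
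$$Z=\sup_{\|H(e)\|_*\le1}\sum_{t\in I}(\gamma-s_t/p)\,\omega_t|e_t| .$$
The summands are independent, and they are centered because $\mathbb Es_t=p\gamma$. By (3), each is at most $2/(p\sqrt{Nd_t})\le2a$ in absolute value. Their total variance is at most $\sum_td_t|e_t|^2/(pN)\le a^2$.

We symmetrize and apply (6), conditionally on the states, with $c_t=s_t\omega_t/(pd_t)$. Jensen's inequality then gives
$$\mathbb EZ\le C\Big(L\sum_t\frac1{pNd_t}\Big)^{1/2}\le CLa .$$
By Talagrand's inequality with $u=10L$, we have $Z\le CLa$ with the stated probability. Choose $C_0$ so that $Z+4a\le\lambda$ on this event, and divide by $n$. ∎

### C.2 Proof of Theorem 4.1

Work on the event of Lemma C.1, and put $e=\hat x-x$. The difference $|\hat x_t-y_t|-|x_t-y_t|$ is at least $|e_t|-2|\eta_t|$ at a clean index, and at least $-|e_t|$ at an outlier. Comparing the objective values at $\hat x$ and $x$ gives
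$$\delta\ge\frac1m\sum_{t\in I}s_t\omega_t|e_t|-2\nu+\frac\lambda n\big(\|H(x+e)\|_*-\|H(x)\|_*\big).$$
Apply Lemmas C.1 and 3.2. The terms in $\|H(e)\|_*$ cancel, leaving
$$\delta+2\nu\ge(\gamma-3\lambda K(x))\,\|e\|_\omega .$$
If $m\ge36C_0^2K(x)^2L^2/\gamma^2$, then $3\lambda K(x)\le\gamma/2$, and the error bound follows. Every weight is positive, so $\nu=\delta=0$ forces $e=0$. ∎

### C.3 Proof of Theorem 4.3

Let $s_i=1$ if measurement $i$ is clean, and $s_i=-1$ otherwise. Then $\mathbb E[s_iSd_{t_i}|e_{t_i}|]=\gamma\|e\|_1$. Put
$$Z'=\sup_{\|H(e)\|_*\le1}\Big(\gamma\|e\|_1-\frac Sm\sum_is_id_{t_i}|e_{t_i}|\Big).$$
Symmetrization and (6) give $\mathbb EZ'\le CS\sqrt{L/m}$. By (3), changing one pair $(t_i,s_i)$ changes $Z'$ by at most $2S/m$. McDiarmid's inequality therefore gives $Z'\le\lambda':=C_0'L^{3/2}/\sqrt m$ with probability at least $1-n^{-10}$.

Compare objective values as in Section C.2. This time use the first inequality of Lemma 3.2, with $\|PA_t\|_*\le k$. The result is
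$$(\gamma-3\lambda'k)\,\|\hat x-x\|_1\le\frac{2S}m\sum_{i\text{ clean}}d_{t_i}|\eta_i|.$$
The assumption on $m$ ensures $3\lambda'k\le\gamma/2$. ∎

## D Proof of Theorem 5.2

Put $q=\lceil10/\varepsilon\rceil$. For a large integer $j$, set
$$D=j^q,\qquad R=2D+1,\qquad k=R^j,\qquad\alpha=(j^3/D)^j,\qquad r=\lfloor j/q\rfloor,\qquad M=k^{2-\varepsilon}.$$
Then $1/k\le\alpha\le k^{-1+4/q}$ and $r=\Theta(\log k/\log\log k)$. All $o(1)$ terms refer to $j\to\infty$, uniformly in $n\ge k^6$.

**Step 1: The signals.** Let $g$ be the Fejér mean of degree $D$ of the indicator of an arc of length $j^3/D$ in $\mathbb R/\mathbb Z$. Then $0\le g\le1$ and $\int g=j^3/D$. By Parseval's identity,
$$\int g-\int g^2\le\sum_{h\ne0}\frac{\min(1,2|h|/D)}{\pi^2h^2}\le\frac{C\log D}D\le j^{-2}\int g .$$
The product $G(\theta)=\prod_{l=1}^jg(\theta_l)$ therefore satisfies
$$\int G=\alpha,\qquad\int G(1-G)\le\alpha/j,\qquad|\hat G(h)|\le\alpha .$$

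For $a$ uniform in $\mathbb F_n^j$, let $x^a_t=G(ta/n)$. This is a sum of at most $k$ sinusoids, with frequencies $h\cdot a/n$ for $h\in\{-D,\dots,D\}^j$. For each $h\neq h'$, the residue $(h-h')\cdot a$ is uniform. By a union bound, the frequencies are $k^{-3}$-separated with probability $1-O(1/k)$.

**Step 2: The instances.** Let $\rho_0=\rho/2$ and $\rho_1=\rho_0+(1-\rho_0)\alpha\le\rho$.

- In $\mathcal D_0$, the signal is zero and there is no noise. Outliers occur at rate $\rho_1$ and have value $1$.
- In $\mathcal D_a$, the signal is $x^a$, and a clean label is Bernoulli with mean $x^a_t$. Outliers occur at rate $\rho_0$ and have value $1$.

On $\mathcal D_0$ we have $\nu=0$, so a correct algorithm must output $0$.

On $\mathcal D_a$, the noise level satisfies $\nu_a\le2\,\mathbb E_t[x_t^a(1-x_t^a)]$. For $t\ne0$, the vector $ta$ is uniform in $\mathbb F_n^j$. Since $2D<n$, the grid average of $G(1-G)$ equals its integral. Hence $\mathbb E_a\nu_a\le2\alpha/j+1/n=o(\alpha)$.

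Put $\hat\omega(f)=n^{-1}\sum_t\omega_te^{2\pi ift/n}$. Then $\|x^a\|_\omega=\sum_h\hat G(h)\hat\omega(h\cdot a)$. The term $h=0$ is at least $\alpha/2$. By Parseval's identity, the other terms have total expected modulus at most $k\alpha/\sqrt n=o(\alpha)$.

Markov's inequality now gives $\|x^a\|_\omega\ge\alpha/3>A\nu_a$ for all but an $o(1)$ fraction of $a$. For these $a$, the output $0$ is incorrect.

**Step 3: Correlations.** The centered likelihood ratio is
$$u_a(t,y)=\frac{d\mathcal D_a}{d\mathcal D_0}-1=\frac{(1-\rho_0)(x_t^a-\alpha)(y-\rho_1)}{\rho_1(1-\rho_1)}.$$
Let $W(a,a')$ be the number of $h\in\{-D,\dots,D\}^{2j}$ with $h\cdot(a,a')\equiv0\pmod n$. Expanding in Fourier series gives
$$|\mathbb E_{\mathcal D_0}[u_au_{a'}]|\le(4/\rho)\,\alpha^2\,W(a,a').$$

Always $W\le k^2$. If the vectors counted by $W$ span a space of dimension below $r$ over $\mathbb F_n$, then fewer than $r$ coordinates determine them, so $W\le R^r$. For independent $a$ and $a'$, a union bound over linearly independent $r$-tuples shows that the dimension reaches $r$ with probability at most $(k^2/n)^r\le n^{-2r/3}$.

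Let $T\subset\mathbb F_n^j$ have measure at least $n^{-r/4}$. The average of $W$ over $T\times T$ is at most $R^r+k^2n^{-r/6}\le2k^{1/q}$. Thus, for large $j$,
$$\big\|\mathbb E_{a\in T}u_a\big\|_{L^2(\mathcal D_0)}^2\le(8/\rho)\,k^{-2+9/q}\le\frac1{4M}. \tag{12}$$

**Step 4: Counting queries.** We follow the argument of [20]. Let a query have mean $\mu_0$ and variance $v$ under $\mathcal D_0$, and mean $\mu_a=\mu_0+\Delta_a$ under $\mathcal D_a$. If $\mu_0$ is not a valid answer for $\mathcal D_a$, then
$$v\le\mu_0(1-\mu_0)\le\mu_a(1-\mu_a)+|\Delta_a|<2M\Delta_a^2 .$$
Let $T$ be the set of such $a$ with $\Delta_a>0$. If $T$ had measure at least $n^{-r/4}$, then the Cauchy–Schwarz inequality and (12) would give
$$\frac v{2M}<\big(\mathbb E_{a\in T}\Delta_a\big)^2\le\frac v{4M},$$
which is impossible. The same holds for $\Delta_a<0$. So the answer $\mu_0$ is valid for all but a $2n^{-r/4}$ fraction of $a$.

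Let the oracle answer $\mu_0$ whenever this is valid, and the true mean otherwise. Suppose that the algorithm makes at most $n^{r/5}$ queries. For each random seed, it then has the same transcript on $\mathcal D_0$ and on $\mathcal D_a$ for all but an $o(1)$ fraction of $a$.

It therefore outputs $0$ on $\mathcal D_a$ with probability at least $2/3-o(1)$, on average over $a$. By Steps 1 and 2, correctness allows this probability to be at most $1/3+o(1)$. Hence more than $n^{r/5}$ queries are needed. ∎
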